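\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Mw}{\texttt{Mw}}
\DeclareMathOperator{\sgn}{sgn}

\title{Weak Majority Illusions in Directed Networks:\\ How Much Reciprocity Is Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Venema-Los, Christoff and Grossi proved that in every undirected network two opinions can be distributed so that more than half of the agents misread the global majority, where a tie counts as a separate outcome. We extend this theorem to directed networks on $n$ agents in which reciprocity is required only at agents of very high degree. For odd $n\ge5$, it suffices that agents who follow at least $p$ others are followed back by all of them, where $p$ is the largest prime not exceeding $n/2$. The only exceptions are the disjoint unions of directed cycles. This threshold is optimal when $(n-1)/2$ is an odd prime, and is always within $O(n^{0.525})$ of optimal. For sufficiently large even $n$, the threshold $n-4$ suffices, which is within three of optimal. For these $n$ we also show that exactly three directed networks in which everybody follows somebody avoid the illusion. Finally, for every even $n$, more than $(2n-\bar d-1)/3$ agents can be misled, where $\bar d$ is the average out-degree.
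\end{abstract}

\noindent\textbf{Keywords:} majority illusion, directed networks, graph colorings, balancing sets.

\section{Introduction}\label{sec:intro}

People estimate public opinion from the sample they happen to observe, and this sample can point the wrong way. An agent whose contacts mostly hold the globally less popular of two opinions is under \emph{majority illusion} \cite{Lerman}. The agent is under \emph{weak-majority illusion} \cite{VCG} if the local and the global outcome differ in any way, including the case where just one of them is a tie. The main theorem of Venema-Los, Christoff and Grossi \cite{VCG} says that every undirected network has a distribution of opinions that puts more than half of its agents under weak-majority illusion.

Observation, however, is often one-sided: a reader follows a journalist who has never heard of the reader. One-way links can make the theorem fail. Take three agents who follow each other around a triangle. If they all agree, nobody is misled. If one dissents, only the follower of the dissenter is misled. In both cases most agents see the true majority. We call such a network \emph{immune}. Could one-way links be used to design large immune networks? We show that, apart from unions of cycles, this is possible only if some agent with a one-way link observes about half of the population or more.

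\paragraph{Related work}
Majority illusions were introduced in \cite{Lerman}. The complexity of detecting them is studied in \cite{Grandi,SS}, and their probability in large random networks in \cite{VCDG}. The existence theorem of \cite{VCG} rests on Lov\'asz's coloring with fewest monochromatic edges \cite{Lovasz}. That argument needs symmetric links, and \cite{VCG} names directed networks as a direction for further research. Broersma's thesis \cite{Broersma} has a chapter on illusions in digraphs, and Jana and Roy \cite{JR} study the complexity of eliminating illusions from them. We claim no novelty for the elementary fact that odd directed cycles are immune.

For odd $n$ our tools come from another line of work, on expressing the majority function as a majority of majorities \cite{KP,EGMR,Amano}. Lower bounds there are proved by finding a variable whose change reverses the global majority and none of the local ones. Hrube\v{s}, Natarajan Ramamoorthy, Rao and Yehudayoff \cite{HRRY} do this through \emph{balancing families}, building on Heged\H{u}s's polynomial method \cite{Hegedus} (see also \cite{AKV}). They show that if every bisection of $2m$ points bisects a member of a family of nonempty proper subsets, then the family has at least $m-o(m)$ members, and at least $m$ when $m$ is prime. Lemma~\ref{lem:poly} and the idea of Proposition~\ref{prop:pivot} are taken from this literature. In Lemma~\ref{lem:unbalance} we add a rounding step in the style of Beck and Fiala \cite{BF}, which gives an explicit bound for every $m$.

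\paragraph{Contribution and outline}
Call an agent \emph{reciprocated} if everyone it follows follows it back. The theorem of \cite{VCG} assumes that all agents are reciprocated. We determine, almost exactly, from which degree onwards this assumption is needed. The answer depends on the parity of the number $n$ of agents. Let $p_n$ be the largest prime not exceeding $n/2$.

In Section~\ref{sec:odd} we treat odd $n\ge5$. If the agents of degree at least $p_n$ are reciprocated, then the network is immune only when it is a disjoint union of directed cycles (Theorem~\ref{thm:odd}). The threshold is best possible when $(n-1)/2$ is an odd prime, and is within $O(n^{0.525})$ of best possible in general (Proposition~\ref{prop:sharp}).

In Section~\ref{sec:even} we treat even $n$. We first show that more than $(2n-\bar d-1)/3$ agents can be misled, where $\bar d$ is the average degree (Proposition~\ref{prop:twothirds}). When $\bar d=o(n)$ this raises the fraction $1/2$ of \cite{VCG} to $2/3-o(1)$, also for undirected networks. For sufficiently large even $n$, we then prove that exactly three networks with at most three agents of degree zero are immune (Theorem~\ref{thm:class}). No reciprocity is assumed for this. It follows that, for these $n$, only the agents of degree at least $n-4$ need to be reciprocated (Theorem~\ref{thm:even}).

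In Section~\ref{sec:sparse} we deduce that, for every $n\ge4$, an immune network other than a union of directed cycles has at least $p_n^2=(1/4-o(1))n^2$ links. This remains true with loops, provided that no agent observes the whole population.

\section{Preliminaries}\label{sec:prelim}

A \emph{network} $G=\langle V,E\rangle$ is a directed graph on $n$ agents, without multiple links and, until Section~\ref{sec:sparse}, without loops. If $(i,j)\in E$, then $i$ \emph{follows} $j$ and is a \emph{follower} of $j$. The \emph{neighborhood} $N_i$ is the set of agents that $i$ follows, and $d_i=|N_i|$ is the \emph{degree} of $i$. We write $f_j$ for the number of followers of $j$, and $\bar d=|E|/n$. Agent $i$ is \emph{reciprocated} if $i\in N_j$ for all $j\in N_i$. Undirected graphs are identified with the networks in which all agents are reciprocated.

A \emph{coloring} is a map $x:V\to\{1,-1\}$, with $1$ read as red and $-1$ as blue. For $S\subseteq V$ put $x(S)=\sum_{v\in S}x_v$. A coloring is \emph{balanced} if its values sum to zero. Agent $i$ \emph{sees} red, blue or a tie according as $x(N_i)$ is positive, negative or zero. In particular, an agent of degree zero always sees a tie. The next definition is that of \cite{VCG}, applied to directed neighborhoods.

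\begin{definition}[weak-majority illusion]
Agent $i$ is under \emph{weak-majority illusion} in $x$ if $\sgn x(N_i)\ne\sgn x(V)$. For short, we then call $i$ \emph{wrong}, and otherwise \emph{right}. Let $W(x)$ be the number of wrong agents and $w(G)=\max_xW(x)$. A \emph{Majority-weak-majority} (\Mw) \emph{illusion is possible} in $G$ if $w(G)>n/2$. Otherwise $G$ is \emph{immune}.
\end{definition}

\begin{theoremA}[{\cite[Theorem 1]{VCG}}]
No nonempty undirected graph is immune.
\end{theoremA}

\begin{example}\label{ex:cycles}
A \emph{cycle network} is one in which each agent has degree one and exactly one follower. It is a disjoint union of directed cycles, possibly of length two. In such a network the number of agents who see a given color equals the number who have it. If $n$ is odd, $W(x)$ is therefore the size of the minority, and the network is immune.
\end{example}

For $n\ge4$, let $p_n$ be the largest prime not exceeding $n/2$. We use Bertrand's postulate: for every integer $m\ge2$ there is a prime in $(m/2,m]$. Baker, Harman and Pintz \cite{BHP} proved that $[t-t^{0.525},t]$ contains a prime for all large $t$, so $p_n=n/2-O(n^{0.525})$.

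\section{Illusions in Networks of Odd Size}\label{sec:odd}

Throughout this section $n=2m+1\ge5$ and $p=p_n$, so $p$ is the largest prime not exceeding $m$. We look for two colorings such that no agent is right in both. They will differ at a single agent, who decides the global majority. To construct them we need to avoid ties in prescribed sets. The first lemma is a form of Heged\H{u}s's lemma \cite{Hegedus,HRRY}. We include its short proof.

\begin{lemma}\label{lem:poly}
Let $|Z|=2p-1$, and let $F$ be an integer polynomial of degree less than $p$ in variables indexed by $Z$. Then
\[
\sum_{X\subseteq Z,\ |X|=p}F(\mathbf 1_X)\equiv F(0)\pmod p .
\]
\end{lemma}
\begin{proof}
For a monomial involving exactly $t\le p-1$ distinct variables, the sum equals
\[
\binom{2p-1-t}{p-1}=\frac{(p+1-t)(p+2-t)\cdots(2p-1-t)}{(p-1)!}.
\]
For $t=0$ this is $1$ modulo $p$. For $1\le t\le p-1$ the numerator contains the factor $p$.
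\end{proof}

\begin{lemma}\label{lem:unbalance}
Let $|U|=2m$, and let $S_1,\dots,S_k$ be nonempty proper subsets of $U$ with $k<p$. Then $U$ has a balanced coloring $x$ with $x(S_t)\neq0$ for all $t$.
\end{lemma}
\begin{proof}
Sets of odd size can be discarded. Since $x(U\setminus S)=-x(S)$ for balanced $x$, we may also assume that $|S_t|\le m$ for all $t$.

We first find a set of size $m-p$ that is a strict minority in every $S_t$. Put $\gamma=\frac12-\frac1{4m}$ and consider the polytope
\[
\bigl\{y\in[0,1]^U:\ y(S_t)\le\gamma|S_t|\text{ for all }t\bigr\}.
\]
It contains the constant vector $\gamma$, so it has a vertex $y$ with $y(U)\ge m-\frac12$. At a vertex, $2m$ linearly independent constraints are tight. Hence at most $k$ coordinates of $y$ lie strictly between $0$ and $1$, and at least $m-\frac12-k>m-p$ coordinates equal $1$. Let $Y$ consist of $m-p$ of the latter. The integers $h_t=|S_t|/2-|S_t\cap Y|$ satisfy
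\[
0<h_t\le m/2<p .
\]

Since $|U\setminus Y|=m+p\ge2p$, we can choose $Z\subseteq U\setminus Y$ of size $2p-1$. The polynomial
\[
F(\xi)=\prod_{t=1}^k\Bigl(h_t-\sum_{v\in S_t\cap Z}\xi_v\Bigr)
\]
has degree less than $p$, and $p$ does not divide $F(0)$. By Lemma~\ref{lem:poly}, $F(\mathbf 1_X)\ne0$ for some $X\subseteq Z$ of size $p$. The set $X\cup Y$ has size $m$ and contains exactly half of no $S_t$. Color it red and its complement blue.
\end{proof}

As a consequence, a single agent without too many followers can be enough to destroy immunity, whatever the rest of the network looks like.

\begin{proposition}\label{prop:pivot}
Let $n\ge5$ be odd. If some agent $j$ has fewer than $p_n$ followers of odd degree, and no follower of degree one, then a \Mw{} illusion is possible.
\end{proposition}
\begin{proof}
For each follower $i$ of $j$ with $d_i$ odd, the set $N_i\setminus\{j\}$ is nonempty. It is a proper subset of $V\setminus\{j\}$, because $N_i\ne V$. By Lemma~\ref{lem:unbalance}, there is a balanced coloring $x$ of $V\setminus\{j\}$ in which none of these sets has sum zero. Extend it to $x^+$ by making $j$ red, and to $x^-$ by making $j$ blue. Then $x^\pm(V)=\pm1$.

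If $i$ were right in both colorings, we would have $x^+(N_i)\ge1$ and $x^-(N_i)\le-1$. This forces $j\in N_i$ and $x(N_i\setminus\{j\})=0$, so $d_i$ is odd, contrary to the choice of $x$. Thus $W(x^+)+W(x^-)\ge n$. As $n$ is odd, one of the two terms exceeds $n/2$.
\end{proof}

We can now prove the extension of Theorem~A for odd $n$.

\begin{theorem}\label{thm:odd}
Let $n\ge5$ be odd, and let $G$ be a network in which every agent of degree at least $p_n$ is reciprocated. Then a \Mw{} illusion is possible in $G$ if and only if $G$ is not a cycle network.
\end{theorem}
\begin{proof}
Cycle networks are immune by Example~\ref{ex:cycles}. Conversely, suppose that $G$ is immune. Let $L=\{i:d_i<p\}$ and $H=V\setminus L$. Each $i\in H$ has $f_i\ge d_i$, and $\sum_Vf_i=\sum_Vd_i$. Therefore $\sum_Lf_i\le\sum_Ld_i$.

Let $b$ be the number of agents of degree one, all of whom lie in $L$. Let $J$ be the set of agents in $L$ that have a follower of degree one, so $|J|\le b\le|L|$. By Proposition~\ref{prop:pivot}, every agent in $L\setminus J$ has at least $p$ followers. Hence
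\[
p|L|-(p-1)b\ \le\ p|L|-(p-1)|J|\ \le\ \sum_{i\in L}f_i\ \le\ \sum_{i\in L}d_i\ \le\ (p-1)(|L|-b)+b .
\]
The first expression minus the last equals $|L|-b\ge0$. So equality holds throughout, and $|J|=b=|L|=\sum_Lf_i$. This means that $L$ induces a cycle network and that there are no links between $L$ and $H$. Moreover, $H$ induces an undirected graph. It remains to show that $H$ is empty. Suppose it is not. There are two cases.
\begin{itemize}
\item $|L|$ is even, possibly zero. Replace the links inside $L$ by an undirected perfect matching. By Example~\ref{ex:cycles}, this changes no value $W(x)$. We obtain an immune undirected graph, contradicting Theorem~A.

\item $|L|$ is odd. Then $|L|\ge3$ and $|H|$ is even. Let $y$ be any coloring of $H$ with $|y(H)|\le2$. It extends to a coloring of $V$ with exactly $m+1$ red agents, since the required sum on $L$ is $-1$, $1$ or $3$. By immunity, at least $m+1$ agents see red. Within $L$, as many agents see red as are red. Within $H$, therefore, at least as many agents see red as are red. Applying this to $-y$ gives the same for blue. Consequently:
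\begin{equation}\label{eq:rigid}
\text{if $|y(H)|\le2$, then in $H$ nobody sees a tie, and as many agents see red as are red.}
\end{equation}
An agent of even degree in $H$ would see a tie in some balanced coloring of $H$. So all degrees in $H$ are odd.

Take $j\in H$. As $d_j\ge p\ge2$, it has two distinct followers $i,i'$. The sets $A=N_i\setminus\{j\}$ and $A'=N_{i'}\setminus\{j\}$ have even size, so the sizes of $A\cap A'$, $A\setminus A'$ and $A'\setminus A$ have the same parity. If they are even, color these sets with sums $0,0,0$, and the rest of $H\setminus\{j\}$ with sum $-1$. If they are odd, use the sums $1,-1,-1$, and give the rest sum $0$. In both cases $y(A)=y(A')=0$ and $y(H\setminus\{j\})=-1$, so \eqref{eq:rigid} applies whichever color $j$ has. But changing $j$ from blue to red adds one red agent, while both $i$ and $i'$ start to see red and nobody stops seeing red. This contradicts \eqref{eq:rigid}.\qedhere
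\end{itemize}
\end{proof}

To see that the threshold is essentially optimal we use cyclic intervals, which also give the classical examples of balancing families (see \cite{AKV}).

\begin{proposition}\label{prop:sharp}
Let $n=2m+1\ge5$, and let $k$ be the odd member of $\{m,m+1\}$. The network on $\mathbb Z_n$ with $N_i=\{i+1,\dots,i+k\}$ is immune.
\end{proposition}
\begin{proof}
By symmetry of the colors, assume that $x(V)\ge1$. Since $2k=n\pm1$, the sets $N_i$ and $N_{i+k}$ together cover each agent exactly once, except for one agent who is omitted or covered twice. Thus $x(N_i)+x(N_{i+k})\ge x(V)-1\ge0$. Both terms are odd, so one of them is positive. The injection $i\mapsto i+k$ therefore maps wrong agents to right agents.
\end{proof}

All degrees in this network equal $k\ge3$, so Theorem~\ref{thm:odd} becomes false if $p_n$ is replaced by $k+1$. If $m$ is an odd prime, then $k=p_n$ and the threshold cannot be raised at all. In general it can be raised by at most $k-p_n=O(n^{0.525})$.

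\section{Illusions in Networks of Even Size}\label{sec:even}

Let now $n=2m$. A global tie becomes possible, and this makes immunity much harder to achieve. We use the following experiment. Choose a uniformly random balanced coloring $x$. Obtain $x^+$ from $x$ by recoloring a uniformly random blue agent, and $x^-$ by recoloring a uniformly random red agent.

An agent of odd degree is always wrong in $x$. An agent of even degree $d$ is right in $x$ with probability
\[
\tau_d=\binom{d}{d/2}\binom{n-d}{(n-d)/2}\Big/\binom nm .
\]
We have $\tau_d=\tau_{n-d}$ and $\tau_{d+2}/\tau_d=\frac{d+1}{d+2}\cdot\frac{n-d}{n-d-1}$, which is at most $1$ when $d+2\le n-d$. Hence
\begin{equation}\label{eq:tau}
\tau_d\le\tau_r\qquad\text{for even $r,d$ with }r\le d\le n-r .
\end{equation}
Also $\tau_2=m/(n-1)$, while $\tau_4\to3/8$ and $\tau_6\to5/16$ as $n\to\infty$.

\subsection{Networks with Given Average Degree}

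\begin{proposition}\label{prop:twothirds}
Every network of even size $n$ satisfies $w(G)>(2n-\bar d-1)/3$. In particular, a \Mw{} illusion is possible whenever $\bar d\le n/2-1$.
\end{proposition}
\begin{proof}
If all degrees are odd, then $w(G)=n$. So assume that some degree is even. For an agent $i$ of degree $d$, let $R_i$ be the number of colorings among $x,x^+,x^-$ in which $i$ is right.
\begin{itemize}
\item Let $d$ be even. If $x(N_i)\ne0$, then $R_i=1$. If $x(N_i)=0$, then $i$ is right in $x$, and is right in each of $x^+,x^-$ with conditional probability $d/n$. By \eqref{eq:tau},
\[
\mathbb ER_i=1+\frac{2\tau_dd}{n}\le1+\frac d{n-1}<1+\frac{d+1}n .
\]
\item Let $d$ be odd. If $x(N_i)>0$, then $i$ is right in $x^+$ and wrong in $x$. It is right in $x^-$ only if $x(N_i)=1$ and one of its $(d+1)/2$ red neighbors is recolored. The case $x(N_i)<0$ is symmetric. Thus $\mathbb ER_i\le1+(d+1)/n$.
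\end{itemize}
Summing over all agents gives $3w(G)\ge3n-\sum_i\mathbb ER_i>2n-\bar d-1$.
\end{proof}

\subsection{Immune Networks}

We next describe two kinds of dense networks that are immune.

\begin{definition}[half-blind and outcast networks]
Let $n=2m\ge6$. A network is \emph{half-blind} if $m$ agents have degree $0$ and $m$ agents have degree $n-1$. It is an \emph{outcast network} if, for some agent $z$, its $n$ neighborhoods consist of the $n-1$ sets $V\setminus\{z,v\}$ with $v\ne z$, and one further set that equals $\{z\}$ or has size $n-1$.
\end{definition}

The set $V\setminus\{z,v\}$ can only be the neighborhood of $z$ or of $v$. Up to isomorphism there are therefore exactly three outcast networks. In the first, $z$ follows all other agents, and these follow each other but not $z$. The second arises from the first by reversing one link $(z,u)$. The third arises from the second by deleting all links that leave $u$, except $(u,z)$.

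\begin{lemma}\label{lem:immune}
Half-blind networks and outcast networks are immune.
\end{lemma}
\begin{proof}
In a half-blind network, the wrong agents are those of degree $n-1$ if the coloring is balanced, and those of degree $0$ otherwise.

In an outcast network, consider first the $n-1$ agents with neighborhoods $V\setminus\{z,v\}$. In a balanced coloring, such an agent is wrong exactly when $x_v=x_z$. So $m-1$ of them are wrong, and $W(x)\le m$. Otherwise assume by symmetry that $x(V)\ge2$. Then all of them are right, unless $x(V)=2$ and $z$ is red. In that case $m$ of them are wrong and the remaining agent is right.
\end{proof}

\begin{proposition}\label{prop:halfblind}
Let $n$ be even and sufficiently large. An immune network with no agent of degree $n-2$ or $n-4$ is half-blind.
\end{proposition}
\begin{proof}
Let $g_i$ be the probability that $i$ is wrong in both $x$ and $x^+$, minus the probability that it is right in both. Then $\mathbb E[W(x)+W(x^+)]=n+\sum_ig_i$, so immunity gives $\sum_ig_i\le0$. Write $d=d_i$.
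\begin{itemize}
\item If $d\in\{0,n-1\}$, then $g_i=0$.
\item If $d\le n-3$ is odd, then $i$ is wrong in $x$. It is wrong in $x^+$ with positive probability, because $x^+$ has $m-1\ge(d+1)/2$ blue agents. So $g_i>0$.
\item If $d$ is even and $2\le d\le n-6$, then $i$ is wrong in both colorings exactly when $x(N_i)<0$. Thus $g_i=(1-\tau_d)/2-\tau_dd/n$. For large $n$ this is positive: for $d\in\{2,4\}$ the last term tends to zero, and for $d\ge6$ we have $\tau_d\le\tau_6<1/3$.
\end{itemize}
Hence all degrees are $0$ or $n-1$. By considering a constant coloring and a balanced one, we see that each of these degrees occurs at most $m$ times.
\end{proof}

The next theorem has no assumption on reciprocity or on large degrees. In particular, it covers all networks of large even size in which everybody follows somebody.

\begin{theorem}\label{thm:class}
Let $n$ be even and sufficiently large, and let $G$ be a network with at most three agents of degree zero. Then a \Mw{} illusion is possible in $G$ if and only if $G$ is not one of the three outcast networks.
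\end{theorem}
\begin{proof}
By Lemma~\ref{lem:immune}, it suffices to show that if $G$ is immune, then it is an outcast network. All implied constants below are absolute.

\medskip\noindent\emph{Step 1: almost all degrees are $2$ or $n-2$.}
Let $e$ agents have degree $2$ or $n-2$, and let $K$ other agents have positive degree. At least $m$ agents are right in every balanced coloring. Taking expectations, and using \eqref{eq:tau} and $\tau_4<2/5$, we get
\[
\frac n2\le3+e\tau_2+\frac{2K}5\le4+\frac{n-K}2+\frac{2K}5 .
\]
So $K\le40$ and $e\ge n-43$.

Define a multigraph $\Gamma$ on $V$ with one edge for each of the $e$ agents, namely whichever of $N_i$ and $V\setminus N_i$ has size two. In a balanced coloring, such an agent is wrong exactly when its edge is monochromatic. Put $Q(x)=\sum_{uv\in E(\Gamma)}x_ux_v$. There are $(e+Q(x))/2$ monochromatic edges, so
\begin{equation}\label{eq:Q}
Q(x)\le n-e\le43\qquad\text{for every balanced }x .
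\end{equation}

\medskip\noindent\emph{Step 2: $\Gamma$ has a vertex cover of bounded size.}
Suppose that $\Gamma$ has a matching with $48$ edges. Give both ends of each matching edge a common color, chosen uniformly and independently for each edge. Color the other $r=n-96\ge n/2$ vertices uniformly at random, subject to the whole coloring being balanced.

The expectation of $x_ux_v$ is $1$ if $u,v$ are the ends of one matching edge, and $0$ if they lie in different matching edges. It is $-2/r$ if exactly one of them is matched, and at least $-1/(r-1)\ge-2/r$ if neither is. Hence $\mathbb EQ\ge48-2e/r\ge44$, contradicting \eqref{eq:Q}. The vertices of a maximal matching therefore form a set $C$, with $|C|\le94$, that meets every edge of $\Gamma$.

\medskip\noindent\emph{Step 3: $\Gamma$ has a vertex adjacent to all but $O(1)$ vertices.}
Let $\mu(v,c)$ be the number of edges joining $v$ and $c$. For a coloring $y$ of $C$ and a vertex $v\notin C$, put
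\[
\delta_y(v)=\sum_{c\in C}\mu(v,c)\,y_c .
\]
Extend $y$ to a balanced coloring $x$, choosing the red vertices outside $C$ to be those with the largest values of $\delta_y$. Let $\lambda_y$ be the smallest value of $\delta_y$ on these red vertices. Each color occurs at least $n/3$ times outside $C$, and $\sum_{v\notin C}|\delta_y(v)|\le n$. Hence $|\lambda_y|\le3$. If $Q_C(y)$ denotes the contribution to $Q$ of the edges inside $C$, then
\[
Q(x)=Q_C(y)+\sum_{v\notin C}x_v\delta_y(v)
=Q_C(y)+\sum_{v\notin C}|\delta_y(v)-\lambda_y|-\lambda_y\,y(C).
\]
Taking $y$ all red and using \eqref{eq:Q}, we find that $C$ spans $O(1)$ edges. So $|Q_C(y)|=O(1)$ for every $y$, and \eqref{eq:Q} now gives
\[
\sum_{v\notin C}|\delta_y(v)-\lambda_y|=O(1)\qquad\text{for every }y .
\]
For $c\in C$, apply this to the all-red coloring of $C$ and to the coloring in which only $c$ is blue. The two functions $\delta_y$ differ by $2\mu(\cdot,c)$. Thus there is $\kappa_c\in\frac12\mathbb Z$ with
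\[
\sum_{v\notin C}|\mu(v,c)-\kappa_c|=O(1).
\]
The number $\kappa_c$ is a nonnegative integer, since otherwise every term would be at least $\frac12$. Counting edges gives $e=n\sum_c\kappa_c+O(1)$, so $\sum_c\kappa_c=1$. The vertex $z$ with $\kappa_z=1$ is as required.

\medskip
Let $\Lambda$ be the set of neighbors of $z$ in $\Gamma$, and let $B=V\setminus(\Lambda\cup\{z\})$, so $|B|=O(1)$. For each $v\in\Lambda$, fix one agent $a_v$ whose edge is $\{z,v\}$. Call the remaining $|B|+1$ agents \emph{extra}.

\medskip\noindent\emph{Step 4: every $a_v$ has neighborhood $V\setminus\{z,v\}$.}
Let $\Lambda'$ be the set of those $v$ for which $a_v$ has neighborhood $\{z,v\}$. Put $s=|\Lambda'|$ and $t=|\Lambda|-s$. Coloring only $z$ blue makes these $s$ agents wrong, so $s\le m$.

Suppose that $s\ge1$. Choose a coloring with $m+1$ red agents in which $z$ and at least $\min(t,m)$ members of $\Lambda\setminus\Lambda'$ are red, and at least $\min(s,m-1)$ members of $\Lambda'$ are blue. The corresponding agents $a_v$ all see ties, so
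\[
W(x)\ge\min(t,m)+\min(s,m-1).
\]
If $t\ge m$, this is at least $m+1$. If $t<m$, then $s$ and $t$ are both $m-O(1)$, and it is $n-O(1)$. Both contradict immunity, so $s=0$.

\medskip\noindent\emph{Step 5: the extra agents.}
Whenever the red agents are $z$ and $m$ members of $\Lambda$, there are $m$ wrong agents $a_v$. So each extra agent is right in all such colorings. Let $N$ be the neighborhood of an extra agent, and put $T=V\setminus N\ne\emptyset$. There are two cases.
\begin{itemize}
\item $|T\cap\Lambda|\ge m$. Choose the $m$ red members of $\Lambda$ inside $T$. Then all of $N\setminus\{z\}$ is blue, and $x(N)>0$ forces $N=\{z\}$.
\item $|T\cap\Lambda|<m$. Choose the $m$ red members of $\Lambda$ to include $T\cap\Lambda$. Then $0<x(N)=2-x(T)$ gives
\begin{equation}\label{eq:T}
|T\setminus B|\le|T\cap B|+1 .
\end{equation}
In particular $|T|=O(1)$. Moreover, $T$ is not a pair $\{z,u\}$. Such a pair would be an edge of $\Gamma$, so $u\in\Lambda$, which contradicts \eqref{eq:T}.
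\end{itemize}
Now take a balanced coloring whose red agents are $z$ and $m-1$ members of $\Lambda$ lying outside all the sets $T$ of the second case. None of these sets has sum zero, since $z$ is its only possible red member. An agent with neighborhood $\{z\}$ does not see a tie either. So all $|B|+1$ extra agents are wrong, and so are $m-1$ agents $a_v$. Immunity forces $B=\emptyset$. There is then a single extra agent. Either its neighborhood is $\{z\}$, or it has degree $n-1$ by \eqref{eq:T}. Hence $G$ is an outcast network.
\end{proof}

The extension of Theorem~A for even $n$ follows, and this time there are no exceptions.

\begin{theorem}\label{thm:even}
Let $n$ be even and sufficiently large. A \Mw{} illusion is possible in every network in which all agents of degree at least $n-4$ are reciprocated.
\end{theorem}
\begin{proof}
Suppose that such a network is immune. There are two cases.
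\begin{itemize}
\item No agent has degree $n-2$ or $n-4$. By Proposition~\ref{prop:halfblind} the network is half-blind. Its agents of degree $n-1$ are then not reciprocated, a contradiction.
\item Some agent has degree $n-2$ or $n-4$. This agent is reciprocated, so it and everyone it follows have positive degree. At most three agents have degree zero, and by Theorem~\ref{thm:class} we have an outcast network. There $z$ has degree at least $n-2$ but at most one follower, again a contradiction.\qedhere
\end{itemize}
\end{proof}

By Lemma~\ref{lem:immune}, the threshold $n-4$ cannot be raised beyond $n-1$.

\section{Illusions in Sparse Networks with Loops}\label{sec:sparse}

Theorem~A can fail when agents count their own opinion \cite{VCG}. Our proofs of Propositions~\ref{prop:pivot} and~\ref{prop:twothirds}, on the other hand, use the absence of loops only to ensure that $N_i\ne V$. They yield the following statement, which holds for both parities and for small $n$. A loop counts as one link, and as a cycle of length one.

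\begin{corollary}\label{cor:sparse}
Let $G$ be a network on $n\ge4$ agents, with loops allowed, in which $N_i\ne V$ for all $i$. Suppose that all degrees are less than $p_n$, or that $|E|<p_n^2$. Then a \Mw{} illusion is possible unless $n$ is odd and $G$ is a cycle network.
\end{corollary}
\begin{proof}
Put $p=p_n$. If $n$ is even, either assumption gives $\bar d\le n/2-1$, since $p\le n/2$ and $p^2/n\le n/4\le n/2-1$. So Proposition~\ref{prop:twothirds} applies.

Let $n$ be odd and $G$ immune. Let $b$ be the number of agents of degree one, and let $U$ be the set of agents with no follower of degree one. Then $|U|\ge n-b$. If $U$ is empty, $G$ is a cycle network. Otherwise, by Proposition~\ref{prop:pivot}, each agent in $U$ has at least $p$ followers, all among the $n-b$ agents whose degree is not one. Hence $n-b\ge p$, and the degrees of these $n-b$ agents sum to at least $p|U|\ge p(n-b)\ge p^2$. So some degree is at least $p$, and $|E|\ge p^2$. This contradicts both assumptions.
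\end{proof}

\section{Conclusion and Outlook}

\begin{table}[ht]
\centering
\small
\caption{Immune networks in classes of directed networks without loops. A \Mw{} illusion is possible in every other network of each class.}\label{tab:results}
\medskip
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Size} & \textbf{Class} & \textbf{Immune networks} & \textbf{Result}\\ \hline
any $n$ & all agents reciprocated & none & \cite{VCG}\\ \hline
odd $n\ge5$ & agents of degree $\ge p_n$ reciprocated & cycle networks & Thm.~\ref{thm:odd}\\ \hline
large even $n$ & agents of degree $\ge n-4$ reciprocated & none & Thm.~\ref{thm:even}\\ \hline
large even $n$ & at most three agents of degree $0$ & outcast networks & Thm.~\ref{thm:class}\\ \hline
$n\ge4$ & all degrees $<p_n$, or $|E|<p_n^2$ & cycle networks, $n$ odd & Cor.~\ref{cor:sparse}\\ \hline
\end{tabular}
\end{table}

\paragraph{Conclusions}
Table~\ref{tab:results} collects our results. In large networks, the possibility of a \Mw{} illusion depends on reciprocity only at agents who observe about half of the population or more. Apart from odd-sized cycle networks, in which each agent merely copies one opinion, immunity requires quadratically many links.

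\paragraph{Future work}
Three questions remain open. First, we have determined the threshold for odd $n$ exactly only when $(n-1)/2$ is an odd prime. Does Theorem~\ref{thm:odd} hold with $(n-1)/2$ in place of $p_n$ for all odd $n\ge5$? Second, for large even $n$, Proposition~\ref{prop:halfblind} and Theorem~\ref{thm:class} leave unclassified the networks that have both an agent of degree $n-2$ or $n-4$ and at least four agents of degree zero. If none of these is immune, the threshold in Theorem~\ref{thm:even} is exactly $n-1$. Third, Lemma~\ref{lem:unbalance} gives no efficient way to find its coloring. Can the illusions of Theorem~\ref{thm:odd} be found in polynomial time?

\end{document}
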